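# Exact Asymptotics for the Approximation of a Class with a Uniform Measure by Ridge Functions

Claude

*Autonomous unpublished manuscript*

Maiorov, Meir, and Ratsaby equipped a Besov-type class $\mathcal B^r$ on the unit ball of $\mathbb R^d$ with a uniform measure and showed that $n$ ridge functions approximate most of its members with an $L_2$-error of order $n^{-r/(d-1)}$. We find the exact asymptotics of this error. The leading coefficient is an explicit, nonconstant, log-periodic function of $n$, and the second term is negative, of exact relative order $n^{-1/(2(d-1))}$. Any fixed directions in general position attain the leading term, so the second term is the whole gain from optimizing the directions. We also determine the exact exponential rate of the measure of the exceptional set, and the leading term for multivariate ridge functions.

## 1. INTRODUCTION

Let $d\ge2$, and let $B^d$ and $S^{d-1}$ be the unit ball and sphere of $\mathbb R^d$. Our subject is the approximation of a typical smooth function in $L_2=L_2(B^d)$ from the set
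$$M_n=\Big\{\sum_{i=1}^n g_i(a_i\cdot x):\ a_i\in S^{d-1},\ g_i\in L_2([-1,1])\Big\}.$$
We write $\operatorname{dist}(f,M)=\inf_{g\in M}\|f-g\|_{L_2}$.

Maiorov [8] proved that the worst-case error on a Sobolev class of smoothness $r$ has order $n^{-r/(d-1)}$. Other norms were treated by Gordon *et al.* [5] and Maiorov [9]. Geuchen *et al.* [4] closed a gap in [9] and obtained the order $n^{-r/(d-\ell)}$ for $\ell$-variate ridge functions. In the plane, Oskolkov [11] compared free and equispaced directions for radial and harmonic functions.

The closest earlier work is that of Maiorov, Meir, and Ratsaby [10]. They constructed a uniform measure $\mu$ on a class $\mathcal B^r$ and proved that, for some $c',c''>0$,
$$\mu\{f:\operatorname{dist}(f,M_n)\ge c'n^{-r/(d-1)}\}\ge1-\exp(-c''n^{d/(d-1)}),\tag{1}$$
while an upper bound of the same order holds on all of $\mathcal B^r$.

The estimates in [4, 5, 8–10] determine only orders. In particular, they leave open whether adapting the directions to a typical $f$ reduces the error by a constant factor. We show that it does not. With $\tau=((d-1)!\,n)^{1/(d-1)}$, almost every $f$ satisfies
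$$\Psi(\tau)-c_2\tau^{-1/2}\le\tau^r\operatorname{dist}(f,M_n)\le\Psi(\tau)-c_1\tau^{-1/2}$$
for large $n$, where $\Psi$ is explicit and $\Psi(2\tau)=\Psi(\tau)$. The same expansion follows for the probabilistic and average widths of [10].

As in [8, 10], we exploit the fact that the directions carry only $O(n)$ parameters. Those papers count sign patterns, which loses a constant factor. We estimate instead the entropy of the orthogonal projections determined by the directions. For this we apply to exterior products the known combination of tensor powers with a rank bound for almost orthogonal vectors (see Alon [1], and Barvinok [2] for a related dimension count).

The paper contributes (i) a two-term asymptotic formula for the typical error, (ii) the exact relation between the constants in (1), and (iii) the leading term for multivariate ridge functions. The second term in (i) is determined up to a constant factor.

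## 2. PRELIMINARIES

Fix $r>0$. Unless stated otherwise, $c,C,c_1,\dots$ and the constants in $O(\cdot)$ and $\asymp$ are positive and depend only on $r$ and $d$, and $n$ is sufficiently large. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{HS}$.

Let $V_s$ consist of the polynomials of degree at most $s$ that are orthogonal in $L_2$ to all polynomials of degree less than $s$. Put
$$m_s=\dim V_s=\binom{s+d-1}{d-1},\qquad \Phi_N=\bigoplus_{2^N<s\le2^{N+1}}V_s,\qquad D_N=\dim\Phi_N\asymp2^{dN}.$$
We call the degrees $2^N<s\le2^{N+1}$ the $N$th *block*. The class of [10] is
$$\mathcal B^r=\Big\{f=\sum_{N\ge0}f_N:\ f_N\in\Phi_N,\ \|f_N\|_{L_2}\le2^{-rN}\Big\}.$$

We next define the functions that appear in the results. Set $\tau=((d-1)!\,n)^{1/(d-1)}$ and $u_j=2^j/\tau$ for $j\in\mathbb Z$, and let
$$\omega(u)=\int_u^{2u}t^{d-1}dt,\qquad p(u)=\frac1{\omega(u)}\int_u^{2u}(t^{d-1}-1)_+\,dt,\qquad \Psi(\tau)=\Big(\sum_{j\in\mathbb Z}u_j^{-2r}p(u_j)\Big)^{1/2}.$$
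Note that $p(u)=0$ for $u\le1/2$, and $p(u)=1-du^{1-d}/(2^d-1)$ for $u\ge1$. As a function of real $\tau>0$, $\Psi$ is positive and continuous, and $\Psi(2\tau)=\Psi(\tau)$. If $u$ is the member of $(u_j)$ lying in $(1/2,1]$, then
$$\Psi(\tau)^2=u^{-2r}\left[\frac{(2u)^d-2du+d-1}{(2^d-1)u^d}+\frac1{4^r-1}-\frac{d\,u^{1-d}}{(2^d-1)(2^{2r+d-1}-1)}\right].$$
This is a nonzero combination of negative powers of $u$, so $\Psi$ is not constant.

For $0\le p<1$ put
$$h(p,x)=p\ln\frac px+(1-p)\ln\frac{1-p}{1-x}\quad(0\le x<p),\qquad h(p,x)=0\quad(x\ge p).$$
This function is nondecreasing in $p$, and convex and nonincreasing in $x$. For $y>0$ define
$$I(\tau,y)=\inf\Big\{\frac12\sum_{j\in\mathbb Z}\omega(u_j)\,h(p(u_j),x_j):\ x_j\ge0,\ \sum_{j\in\mathbb Z}u_j^{-2r}x_j\le y\Big\}.\tag{2}$$

We use the ridge decomposition of Logan and Shepp [7] for $d=2$ and Petrushev [12] for general $d$. Let $U_s$ be the Gegenbauer polynomial $C_s^{d/2}$, so that $U_s(1)=m_s$. For $a\in S^{d-1}$ let $e_s(a)$ be the function $x\mapsto U_s(a\cdot x)$, normalized in $L_2$. Then
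$$e_s(a)\in V_s,\qquad\langle e_s(a),e_s(b)\rangle=U_s(a\cdot b)/m_s.\tag{3}$$

Regard the space $\mathcal P_s^h$ of homogeneous polynomials of degree $s$ as a subspace of $L_2(S^{d-1})$, with normalized surface measure. It is the sum of the spaces of spherical harmonics of degrees $s,s-2,\dots$. The harmonics of degree $k$ have reproducing kernel $(U_k-U_{k-2})(a\cdot b)$, so $\mathcal P_s^h$ has reproducing kernel $U_s(a\cdot b)$. Since $\dim\mathcal P_s^h=m_s$, comparison with (3) shows that
$$\varphi\mapsto\tilde\varphi,\qquad\tilde\varphi(a)=\sqrt{m_s}\,\langle\varphi,e_s(a)\rangle,\tag{4}$$
is an isometry of $V_s$ onto $\mathcal P_s^h$.

For $\mathbf a=(a_1,\dots,a_n)\in(S^{d-1})^n$, let $M(\mathbf a)\subset M_n$ be the space of ridge sums with these directions. Let $P_s(\mathbf a)$ be the orthogonal projection of $V_s$ onto
$$W_s(\mathbf a)=\operatorname{span}\{e_s(a_1),\dots,e_s(a_n)\}.$$
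The direct sum of the $P_s(\mathbf a)$ over the $N$th block is denoted by $\Pi_N(\mathbf a)$. We say that $\mathbf a$ is in *general position*, and write $\mathbf a\in\Omega$, if $\dim W_s(\mathbf a)=\min(n,m_s)$ for every $s$.

**LEMMA 1.** *The closure of $M(\mathbf a)$ is $\bigoplus_sW_s(\mathbf a)$. The set $\Omega$ has full measure, and $\operatorname{dist}(f,M_n)=\inf_{\mathbf a\in\Omega}\operatorname{dist}(f,M(\mathbf a))$ for all $f\in L_2$.*

*Proof.* The first assertion follows from the density of polynomials in $L_2([-1,1])$. By (4) the vectors $e_s(a)$ span $V_s$ and have polynomial coordinates. Hence some minor of order $\min(n,m_s)$ of the matrix $(e_s(a_i))_i$ is a nonzero analytic function on the connected manifold $(S^{d-1})^n$. Its zero set is null, so $\Omega$ has full measure and is dense.

Finally, $\operatorname{dist}(f,M(\mathbf a))$ is an infimum, over polynomials $g_i$, of continuous functions of $\mathbf a$. It is therefore upper semicontinuous, and its infimum can be taken over any dense set. ∎

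Let $N_0$ be the least integer with $u_{N_0}>1/4$. Then $2^{N_0}\asymp\tau$ and $\sum_{N\ge N_0}u_N^{-2r}\le C$. In the blocks $N<N_0$ we have $s\le\tau/2$, hence $m_s\le n$. Define
$$X(f)=\tau^r\operatorname{dist}(f,M_n),\qquad\beta_N(\mathbf a)=4^{rN}\|f_N-\Pi_N(\mathbf a)f_N\|_{L_2}^2\in[0,1].$$
By Lemma 1,
$$X^2=\inf_{\mathbf a\in\Omega}\sum_{N\ge N_0}u_N^{-2r}\beta_N(\mathbf a)\le C.\tag{5}$$

On $\Omega$ the rank of $\Pi_N$ is $w_N=\sum_s\min(n,m_s)$, the sum being over the block. Put $p_N=(D_N-w_N)/(D_N+2)$. We have $m_s=n(t/\tau)^{d-1}(1+O(1/s))$ for $s-1\le t\le s$ and $s\ge2$. Comparing sums with integrals gives, uniformly in $N\ge N_0$,
$$D_N+2=n\tau\,\omega(u_N)(1+O(\tau^{-1})),\qquad1-p_N=(1-p(u_N))(1+O(\tau^{-1})).\tag{6}$$
Consequently
$$\sum_{N\ge N_0}u_N^{-2r}p_N=\Psi(\tau)^2+O(\tau^{-1}).\tag{7}$$

## 3. UNIFORM MEASURE ESTIMATES

Under the measure $\mu$ of [10], the components $f_N$ are independent and $2^{rN}f_N$ is uniformly distributed in the unit ball of $\Phi_N$. This section adapts standard probabilistic estimates to $\mu$. Expectation is denoted by $\mathbb E$, and $\xi$ is a standard Gaussian vector in the Euclidean space under discussion.

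**LEMMA 2.** *Let $F$ be $1$-Lipschitz on $\mathcal B^r\subset L_2$ and depend only on $(f_N)_{N\ge N'}$. Then for $t>0$*
$$\mu\{|F-\mathbb EF|>t2^{-rN'}\}\le2\exp(-c2^{dN'}t^2),\qquad\operatorname{Var}F\le C2^{-(2r+d)N'}.$$

*Proof.* In $\mathbb R^D$ put $\phi(\rho)=\mathbb P(|\xi|\le\rho)^{1/D}$. The map $x\mapsto\phi(|x|)x/|x|$ carries the Gaussian measure to the uniform measure on the unit ball. The ratio $\phi(\rho)/\rho$ decreases from $(2^{D/2}\Gamma(D/2+1))^{-1/D}\le\sqrt{e/D}$. Thus $0\le\phi'(\rho)\le\phi(\rho)/\rho$, and the map is $\sqrt{e/D}$-Lipschitz.

It follows that $F$ is a function of independent standard Gaussian vectors with Lipschitz constant $\Lambda\le C2^{-(r+d/2)N'}$. Apply the Gaussian concentration inequality $\mathbb P(|F-\mathbb EF|>z)\le2e^{-z^2/(2\Lambda^2)}$ [3, Theorem 5.6] to truncations of $f$, and pass to the uniform limit. Integrating the tail gives the variance bound. ∎

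**LEMMA 3.** *For $\mathbf a\in\Omega$ we have $\mathbb E\beta_N(\mathbf a)=p_N$. Moreover, for $x\ge0$ and $0<\eta\le1$,*
$$\mu\{\beta_N(\mathbf a)\le x\}\le e^{-(D_N+2)h(p_N,x)/2},\qquad\mu\{\beta_N(\mathbf a)\le x+2\eta\}\ge c\eta\,e^{-(D_N+2)h(p_N,x)/2}.$$

*Proof.* Write $p=p_N$ and $\beta=\beta_N(\mathbf a)$. If $p=0$, then $\beta=0$ and the claims hold. Otherwise $\beta$ has the beta distribution with parameters $\alpha=(D_N-w_N)/2$ and $\alpha'=w_N/2+1$, whose mean is $p$. It is distributed as $G/(G+G')$, where $G,G'$ are independent gamma variables of shapes $\alpha,\alpha'$.

For $0<x<p$ and $\lambda=(p-x)/(x(1-x))$,
$$\mu\{\beta\le x\}\le\mathbb Ee^{\lambda(xG'-(1-x)G)}=\Big(\frac xp\Big)^{\alpha}\Big(\frac{1-x}{1-p}\Big)^{\alpha'}.$$
This is the first bound, which is trivial for other $x$.

Since $\alpha,\alpha'\ge1/2$, Stirling's formula shows that the density of $\beta$ at $t\in(0,p]$ is at least $ce^{-(\alpha+\alpha')h(p,t)}$. If $x+\eta\le p$, integrate over $[x,x+\eta]$. Otherwise use Markov's inequality, which gives $\mu\{\beta\le p+\eta\}\ge\eta/2$. ∎

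The effect of optimizing the directions in one block is measured by
$$\Gamma_N=\mathbb E\sup_{\mathbf a\in\Omega}\langle\Pi_N(\mathbf a)\xi,\xi\rangle-w_N.$$
For a function on $\mathbb R^D$ that is homogeneous of degree two, the Gaussian mean is $D+2$ times the mean over the unit ball. Therefore
$$\mathbb E\inf_{\mathbf a\in\Omega}\beta_N(\mathbf a)=p_N-\frac{\Gamma_N}{D_N+2}.\tag{8}$$

We also need a maximal inequality. If $T_1,\dots,T_R$ are symmetric operators of trace zero with $\|T_i\|_{HS}\le\sigma$ and $\|T_i\|\le\rho$, then
$$\mathbb E\max_i\langle T_i\xi,\xi\rangle\le2\sigma\sqrt{\ln R}+2\rho\ln R.\tag{9}$$
Indeed, diagonalization gives $\ln\mathbb Ee^{\lambda\langle T_i\xi,\xi\rangle}\le\lambda^2\sigma^2/(1-2\rho\lambda)$ for $0<\lambda<1/(2\rho)$. By Jensen's inequality the left side of (9) is at most $\lambda^{-1}\ln R+\lambda\sigma^2/(1-2\rho\lambda)$, and we minimize over $\lambda$.

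## 4. MAIN RESULTS

Recall that $\tau\asymp n^{1/(d-1)}$, so that $n\tau\asymp n^{d/(d-1)}$.

**THEOREM 1.** *There are $c_1,c_2,c_3>0$ such that, for all large $n$, the inequalities*
$$\Psi(\tau)-c_2\tau^{-1/2}\le\tau^r\operatorname{dist}(f,M_n)\le\Psi(\tau)-c_1\tau^{-1/2}\tag{10}$$
*hold on a subset of $\mathcal B^r$ of measure at least $1-e^{-c_3n}$.*

**THEOREM 2.** *Let $y_0>0$. Uniformly in $y\ge y_0$, as $n\to\infty$,*
$$\ln\mu\{f:\operatorname{dist}(f,M_n)^2\le y\tau^{-2r}\}=-n\tau\,I(\tau,y)+O(n\ln n),$$
*where the implied constant depends also on $y_0$. The function $I$ vanishes for $y\ge\Psi(\tau)^2$ and is at least $c(\Psi(\tau)^2-y)^2$ otherwise. For $0<y\le c$ it satisfies $I(\tau,y)\asymp y^{-d/(2r)}$.*

The numbers $\log_2\tau$ tend to infinity with steps tending to zero, so they accumulate at every point modulo $1$. The two theorems therefore show that the supremum of the $c'$ for which (1) holds, for some $c''>0$ and all large $n$, is
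$$((d-1)!)^{-r/(d-1)}\min\Psi.$$
Theorem 2 also gives the best $c''$ for each smaller $c'$. It has order $(c')^{-d/r}$ as $c'\to0$.

**COROLLARY 1.** *For almost every $f$, (10) holds for all large $n$, and the limit points of $\tau^r\operatorname{dist}(f,M_n)$ fill the interval $[\min\Psi,\max\Psi]$. If an $n$-tuple $\mathbf a_n$ in general position is fixed for each $n$, then for almost every $f$ and all large $n$*
$$\frac{\operatorname{dist}(f,M(\mathbf a_n))}{\operatorname{dist}(f,M_n)}-1\asymp n^{-1/(2(d-1))}.$$

The first part follows from the Borel–Cantelli lemma. For the second, put $Y=\tau^r\operatorname{dist}(f,M(\mathbf a_n))$. By (7) and Lemmas 2 and 3, $\mathbb EY=\Psi(\tau)+O(\tau^{-1})$, and $|Y-\mathbb EY|\le\tau^{-3/4}$ outside a set of measure $2\exp(-c\tau^{d-3/2})$. These measures are summable in $n$, and we compare with (10).

The probabilistic and average widths considered in [10] are
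$$d_{n,\delta}=\inf_{\mu(A)=1-\delta}\ \sup_{f\in A}\operatorname{dist}(f,M_n),\qquad d_{n,q}^{\rm avg}=\big(\mathbb E\operatorname{dist}(f,M_n)^q\big)^{1/q}.$$

**COROLLARY 2.** *If $2e^{-c_3n}\le\delta\le1-2e^{-c_3n}$, then $\Psi(\tau)-\tau^rd_{n,\delta}\asymp\tau^{-1/2}$. For fixed $0<q<\infty$ the same holds for $d_{n,q}^{\rm avg}$ as $n\to\infty$.*

To see this, note that the set in Theorem 1 meets every set of measure $1-\delta$, and contains one because $\mu$ has no atoms. For the average width use also the bound $X\le C$ from (5).

For $1\le\ell<d$, let $M_{n,\ell}$ consist of the sums $\sum_{i=1}^ng_i(A_ix)$ with $A_i\in\mathbb R^{\ell\times d}$ and continuous $g_i:\mathbb R^\ell\to\mathbb R$. Let $H_s$ be the largest dimension of the space of restrictions of homogeneous polynomials of degree $s$ to a union of $n$ subspaces of $\mathbb R^d$ of dimension at most $\ell$. Put
$$E_{n,\ell}^2=\sum_{N\ge0}\frac{4^{-rN}}{D_N+2}\sum_{2^N<s\le2^{N+1}}(m_s-H_s).$$

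**THEOREM 3.** *For large $n$ we have $E_{n,\ell}\asymp n^{-r/(d-\ell)}$ and*
$$\mu\Big\{f:\Big|\frac{\operatorname{dist}(f,M_{n,\ell})}{E_{n,\ell}}-1\Big|\le Cn^{-\ell/(2(d-\ell))}\sqrt{\ln n}\Big\}\ge1-e^{-n}.$$

For $\ell=d-1$ we have $H_s=m_s-m_{s-n}$, with $m_k=0$ for $k<0$, because a polynomial vanishing on distinct hyperplanes is divisible by the product of their equations. For $\ell=2$ and $d\ge4$, the theorem of Hartshorne and Hirschowitz [6] on generic projective lines gives $H_s=\min(n(s+1),m_s)$. In particular, $E_{n,\ell}$ is explicit for every $\ell$ when $d\le4$.

The proofs rest on four further lemmas.

**LEMMA 4.** *For each $\mathbf a$ in some set, let $v_1(\mathbf a),\dots,v_k(\mathbf a)$ be independent vectors of a Euclidean space. Let $P(\mathbf a)$ be the orthogonal projection onto their span and $\psi(\mathbf a)=v_1(\mathbf a)\wedge\dots\wedge v_k(\mathbf a)$. Suppose that, for positive integers $L$ and $R$, the coordinates of $\psi^{\otimes L}$ lie in a space of functions of $\mathbf a$ of dimension at most $R$. Then there is a subset $\mathcal N$ of at most $R$ points such that each $\mathbf a$ has a $\mathbf b\in\mathcal N$ with*
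$$\|P(\mathbf a)-P(\mathbf b)\|_{HS}^2\le4L^{-1}\ln R.$$

*Proof.* Let $\theta_j$ be the principal angles between the ranges of $P(\mathbf a)$ and $P(\mathbf b)$. Then
$$\frac{|\langle\psi(\mathbf a),\psi(\mathbf b)\rangle|}{|\psi(\mathbf a)|\,|\psi(\mathbf b)|}=\prod_j\cos\theta_j\le\exp\Big(-\frac12\sum_j\sin^2\theta_j\Big)=\exp\Big(-\frac14\|P(\mathbf a)-P(\mathbf b)\|_{HS}^2\Big).$$
Suppose that $R+1$ of the projections had pairwise squared distances greater than $4L^{-1}\ln R$. The Gram matrix of the corresponding normalized tensors $\psi^{\otimes L}$ would have off-diagonal entries of modulus less than $1/R$, and so would be nonsingular. But these tensors span a space of dimension at most $R$. A maximal separated subset is therefore the required $\mathcal N$. ∎

The next estimate contains no factor $\ln n$, which is essential for the second term in (10).

**LEMMA 5.** *Let $v\ge2$ and $0<\varepsilon\le1$. There is $\mathcal N\subset\Omega$ with $\ln|\mathcal N|\le Cn\ln(v/\varepsilon)$ such that each $\mathbf a\in\Omega$ has a $\mathbf b\in\mathcal N$ with*
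$$\|P_s(\mathbf a)-P_s(\mathbf b)\|_{HS}\le\varepsilon\sqrt n\qquad\text{for all }s\le v\tau.$$

*Proof.* Only the degrees in $S=\{s\le v\tau:m_s>n\}$ matter, since for the others $P_s$ is the identity. Divide $(0,v\tau]$ into $K$ equal intervals. Form $\Sigma$ by taking from each interval the least even and the least odd member of $S$, when they exist. Then $|\Sigma|\le2K$.

Apply Lemma 4 with $L=2K$ to the vectors $e_s(a_i)$, $s\in\Sigma$, $1\le i\le n$. By (4), each coordinate of $\psi^{\otimes L}$ belongs, as a function of each $a_i$, to $\mathcal P_T^h$, where $T=L\sum_{s\in\Sigma}s\le4K^2v\tau$. It is symmetric in $a_1,\dots,a_n$, because permuting them changes at most the sign of $\psi$ and $L$ is even. We may thus take
$$R=\binom{m_T+n-1}{n}\le\big(e(1+m_T/n)\big)^n,\qquad\ln R\le Cn\ln(Kv).$$
The resulting net provides, for each $\mathbf a$, a point $\mathbf b$ with
$$\|P_{s'}(\mathbf a)-P_{s'}(\mathbf b)\|_{HS}^2\le CnK^{-1}\ln(Kv)\qquad(s'\in\Sigma).\tag{11}$$

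We now pass to the remaining degrees. The isometry (4) maps $V_s\ominus W_s(\mathbf a)$ onto
$$Z_s(\mathbf a)=\{q\in\mathcal P_s^h:q(a_1)=\dots=q(a_n)=0\}.$$
Let $Q_s(\mathbf a)$ be the orthogonal projection of $L_2(S^{d-1})$ onto $Z_s(\mathbf a)$. Then $\|P_s(\mathbf a)-P_s(\mathbf b)\|_{HS}=\|Q_s(\mathbf a)-Q_s(\mathbf b)\|_{HS}$.

Given $s\in S$, choose $s'\in\Sigma$ of the same parity with $0\le s-s'\le v\tau/K$. Multiplication by $|x|^{s-s'}$ does not change a function on the sphere, so $Z_{s'}(\mathbf a)\subset Z_s(\mathbf a)$. Hence
$$\|Q_s(\mathbf a)-Q_{s'}(\mathbf a)\|_{HS}^2=m_s-m_{s'}\le C(s-s')(v\tau)^{d-2}\le Cnv^{d-1}/K,$$
and likewise for $\mathbf b$. With (11) and the triangle inequality this gives
$$\|P_s(\mathbf a)-P_s(\mathbf b)\|_{HS}^2\le CnK^{-1}\big(\ln(Kv)+v^{d-1}\big)\le C_0nv^{d-1}K^{-1/2}.$$
Take $K=\lceil(C_0v^{d-1}\varepsilon^{-2})^2\rceil$. ∎

**LEMMA 6.** *For $N\ge N_0$ we have $\Gamma_N\le Cn2^{N/2}\sqrt{\ln(2+2u_N)}$.*

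*Proof.* We use Dudley's chaining method (see [3, Chapter 13]). Put $v=2+2u_N$, so that $2^{N+1}\le v\tau$. For $j\ge1$ let $\mathbf a^j$ be the point assigned to $\mathbf a$ by Lemma 5 with $\varepsilon=2^{-j}$. Let $\mathbf a^0$ be a fixed point of $\Omega$. The block contains $2^N$ degrees and each $P_s$ has rank at most $n$, so
$$\|\Pi_N(\mathbf a)-\Pi_N(\mathbf a^j)\|_{HS}\le2^{1-j}\sqrt{n2^N}\qquad(j\ge0).$$
The differences $\Pi_N(\mathbf a^j)-\Pi_N(\mathbf a^{j-1})$ have trace zero, operator norm at most $1$, and Hilbert–Schmidt norm at most $6\cdot2^{-j}\sqrt{n2^N}$. For given $j$ there are at most $\exp(Cn(j+\ln v))$ of them.

Stop at $k=\lceil\log_2(\sqrt n\,D_N)\rceil$. Since $N\ge N_0$, both $k$ and $\ln v$ are at most $CN$. The remainder $\Pi_N(\mathbf a)-\Pi_N(\mathbf a^k)$ has operator norm at most $2^{-k}\sqrt n\le1/D_N$, and $\mathbb E|\xi|^2=D_N$. Also $\mathbb E\langle\Pi_N(\mathbf a^0)\xi,\xi\rangle=w_N$. Thus (9) yields
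$$\Gamma_N\le1+C\sum_{j=1}^k\Big(2^{-j}n2^{N/2}\sqrt{j+\ln v}+n(j+\ln v)\Big)\le Cn2^{N/2}\sqrt{\ln v}+CnN^2.$$
The last term is absorbed by the preceding one. ∎

**LEMMA 7.** *If $1024\le u_N<2048$ and $n$ is large, then $\Gamma_N\ge n2^{N/2}/6$.*

*Proof.* In this proof $s$ ranges over the $N$th block, where $m_s\ge n(s/\tau)^{d-1}\ge1024n$. Choose $2n$ independent uniform points $b_i^\pm\in S^{d-1}$, $1\le i\le n$, independently of $\xi$. For $\epsilon\in\{+,-\}^n$ put
$$\mathbf b^\epsilon=(b_1^{\epsilon_1},\dots,b_n^{\epsilon_n}),\qquad T_\epsilon=\sum_s\sum_{i=1}^ne_s(b_i^{\epsilon_i})\otimes e_s(b_i^{\epsilon_i}).$$
Almost surely every $\mathbf b^\epsilon$ lies in $\Omega$. We first maximize the quadratic form of $T_\epsilon$, and then compare it with that of $\Pi_N(\mathbf b^\epsilon)$.

Let $Y_i^\pm=\sum_s\langle\xi,e_s(b_i^\pm)\rangle^2$. Then $\mathbb EY_i^\pm=2^N$, and
$$\max_\epsilon\langle T_\epsilon\xi,\xi\rangle=\frac12\sum_i\big(Y_i^++Y_i^-+|Y_i^+-Y_i^-|\big).$$
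Fix $i$ and the points, and put $\lambda_s^2=1-\langle e_s(b_i^+),e_s(b_i^-)\rangle^2$. The sum and the difference of two unit vectors are orthogonal. Hence $Y_i^+-Y_i^-$ is distributed as $2\sum_s\lambda_s\zeta_s\zeta_s'$, with independent standard normal $\zeta_s,\zeta_s'$. By Jensen's inequality,
$$\frac12\mathbb E_\xi|Y_i^+-Y_i^-|=\sqrt{\frac2\pi}\ \mathbb E\Big(\sum_s\lambda_s^2\zeta_s^2\Big)^{1/2}\ge\frac2\pi\Big(\sum_s\lambda_s^2\Big)^{1/2}\ge\frac2\pi2^{-N/2}\sum_s\lambda_s^2.$$
By (4), the mean of $e_s(b)\otimes e_s(b)$ over $b$ is $m_s^{-1}\mathrm{Id}$. In particular $\mathbb E\lambda_s^2=1-1/m_s\ge1/2$. Since $w_N=n2^N$, we obtain
$$\mathbb E\max_\epsilon\langle T_\epsilon\xi,\xi\rangle\ge w_N+n2^{N/2}/\pi.\tag{12}$$

Let $G_s$ be the Gram matrix of the $2n$ vectors $e_s(b_i^\pm)$, and put
$$\sigma^2=\sum_s\|G_s-\mathrm{Id}\|_{HS}^2,\qquad\rho=\max_s\|G_s\|.$$
On $V_s$, the nonzero eigenvalues of $T_\epsilon-\Pi_N(\mathbf b^\epsilon)$ are those of an $n\times n$ principal submatrix of $G_s-\mathrm{Id}$. Thus $T_\epsilon-\Pi_N(\mathbf b^\epsilon)$ has trace zero, Hilbert–Schmidt norm at most $\sigma$, and operator norm at most $\rho$. Moreover,
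$$\mathbb E\sigma^2\le\sum_s4n^2/m_s\le n2^N/256.$$

The matrix Chernoff inequality [13, Theorem 1.1] says that a sum $T$ of independent positive semidefinite $m\times m$ matrices of norm at most $1$ satisfies $\mathbb P(\|T\|\ge t)\le m(e\nu/t)^t$ for $t\ge\nu=\|\mathbb ET\|$. Apply it to $\sum_{i,\pm}e_s(b_i^\pm)\otimes e_s(b_i^\pm)$, whose norm is $\|G_s\|$ and for which $\nu=2n/m_s\le1$. Summing over $s$ gives $\mathbb P(\rho\ge t)\le D_Ne^{-t}$ for $t\ge e^2$, whence $\mathbb E\rho\le CN$.

Using (9) conditionally on the points, we find
$$\mathbb E\max_\epsilon\langle(T_\epsilon-\Pi_N(\mathbf b^\epsilon))\xi,\xi\rangle\le2\sqrt n\,\mathbb E\sigma+2n\,\mathbb E\rho\le n2^{N/2}/8+CnN.$$
Subtract this from (12). The lemma follows because $1/\pi-1/8>1/6$ and $N\to\infty$ with $n$. ∎

### 4.1. Proof of Theorem 1

By Lemma 6 and (6), for $N\ge N_0$,
$$\frac{\Gamma_N}{D_N+2}\le C\tau^{-1/2}u_N^{1/2-d}\sqrt{\ln(2+2u_N)}\le C\tau^{-1/2}.$$
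Minimize separately in each term of (5). By (7) and (8),
$$\mathbb EX^2\ge\sum_{N\ge N_0}u_N^{-2r}\Big(p_N-\frac{\Gamma_N}{D_N+2}\Big)\ge\Psi(\tau)^2-C\tau^{-1/2}.\tag{13}$$

For the opposite estimate, let $N_1$ be the block of Lemma 7. The other components of $f$ are independent of $f_{N_1}$, and $\mathbb E\beta_N(\mathbf a)=p_N$ for every $\mathbf a\in\Omega$. Integrating (5) over those components gives
$$\mathbb E(X^2\mid f_{N_1})\le u_{N_1}^{-2r}\inf_{\mathbf a\in\Omega}\beta_{N_1}(\mathbf a)+\sum_{N\ge N_0,\ N\ne N_1}u_N^{-2r}p_N.$$
Now (6)–(8) and Lemma 7 imply
$$\mathbb EX^2\le\Psi(\tau)^2+C\tau^{-1}-u_{N_1}^{-2r}\frac{\Gamma_{N_1}}{D_{N_1}+2}\le\Psi(\tau)^2-c\tau^{-1/2}.\tag{14}$$

The function $\operatorname{dist}(f,M_n)$ is $1$-Lipschitz and, by (5), depends only on $(f_N)_{N\ge N_0}$. Lemma 2 gives
$$\operatorname{Var}X\le C/(n\tau),\qquad\mu\{|X-\mathbb EX|>t\}\le2e^{-cn\tau t^2}.\tag{15}$$
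Since $\Psi\asymp1$, it follows from (13)–(15) that $\Psi(\tau)-\mathbb EX\asymp\tau^{-1/2}$. Take $t=(\Psi(\tau)-\mathbb EX)/2$ in (15). Then (10) holds outside a set of measure $2e^{-cn}\le e^{-c_3n}$. ∎

### 4.2. Proof of Theorem 2

We first establish the properties of $I(y)=I(\tau,y)$. The choice $x_j=p(u_j)$ shows that $I(y)=0$ for $y\ge\Psi(\tau)^2$. For any sequence admissible in (2), the Cauchy–Schwarz inequality and Pinsker's inequality $h(p,x)\ge2(p-x)_+^2$ give
$$\Psi(\tau)^2-y\le\sum_{u_j>1/2}u_j^{-2r}(p(u_j)-x_j)_+\le C\Big(\sum_j\omega(u_j)h(p(u_j),x_j)\Big)^{1/2}.$$
This proves the quadratic lower bound.

Next take $x_j=\min\{1,(u_j/\rho)^{2r+1}\}$. Then $\sum_ju_j^{-2r}x_j\le C\rho^{-2r}$, so the sequence is admissible for a suitable $\rho\asymp y^{-1/(2r)}$. Since $h(p,x)\le\ln(1/x)$ for $x\le1$,
$$I(y)\le C\sum_{u_j\le\rho}u_j^d\ln(\rho/u_j)\le Cy^{-d/(2r)}\qquad(y>0).\tag{16}$$
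For the reverse bound, choose $j$ with $4^{-r}p(1)/2<u_j^{2r}y\le p(1)/2$. If $y$ is small, then $u_j\ge1$ and $p(u_j)\ge p(1)>0$. Every admissible sequence has $x_j\le p(1)/2$, so $I(y)\ge cu_j^d\ge cy^{-d/(2r)}$.

From now on constants may depend on $y_0$. The function $I$ is nonnegative, convex, and nonincreasing. By (16) it is therefore bounded and Lipschitz on $[y_0/2,\infty)$, uniformly in $\tau$. We compare it with its discrete counterpart
$$J(y)=\inf\Big\{\frac12\sum_{N\ge N_0}(D_N+2)h(p_N,x_N):\ x_N\ge0,\ \sum_{N\ge N_0}u_N^{-2r}x_N\le y\Big\}.$$
If $0\le\theta<1$ and $1-p'\ge(1-\theta)(1-p)$, then monotonicity and the joint convexity of relative entropy give
$$h(p',x+\theta)\le h\big((1-\theta)p+\theta,\ (1-\theta)x+\theta\big)\le h(p,x).$$
By (6) this applies with $\theta=C/\tau$ to the pair $p_N,p(u_N)$, in either order. The indices $j<N_0$ contribute nothing to (2), since we may take $x_j=0$ there. Shifting the other $x_N$ by $\theta$, we obtain
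$$J(y+C/\tau)\le(1+C/\tau)\,n\tau I(y),\qquad n\tau I(y+C/\tau)\le(1+C/\tau)J(y).$$
Hence
$$J(y')=n\tau I(y)+O(n)\qquad\text{if }y\ge y_0\text{ and }y'=y+O(\tau^{-1}).\tag{17}$$

Let $N_2$ be the least integer with $u_{N_2}^{2r}\ge\tau$, and put $\mathcal J=\{N_0,\dots,N_2\}$. Then $|\mathcal J|\le C\ln n$ and $\sum_{N>N_2}u_N^{-2r}\le C/\tau$.

To bound the measure from below, fix $\mathbf a\in\Omega$ and a sequence $(x_N)$ that attains $J(y-C_1/\tau)$ to within $1$. If $C_1$ is large enough, then by (5) the inequalities $\beta_N(\mathbf a)\le x_N+2/\tau$, $N\in\mathcal J$, imply $X^2\le y$. Independence, Lemma 3, and (17) give
$$\mu\{X^2\le y\}\ge(c/\tau)^{|\mathcal J|}e^{-J(y-C_1/\tau)-1}\ge e^{-n\tau I(y)-Cn}.$$

To bound it from above, take the net $\mathcal N$ of Lemma 5 with $v=2+2u_{N_2}$ and $\varepsilon=1/(\tau\sqrt n)$. Then $\ln|\mathcal N|\le Cn\ln n$. Each $\mathbf a\in\Omega$ has a $\mathbf b\in\mathcal N$ with $\|\Pi_N(\mathbf a)-\Pi_N(\mathbf b)\|\le1/\tau$, and hence $|\beta_N(\mathbf a)-\beta_N(\mathbf b)|\le1/\tau$, for all $N\in\mathcal J$.

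Suppose that $X^2\le y$. Then some $\mathbf b\in\mathcal N$ satisfies $\sum_{N\in\mathcal J}u_N^{-2r}\beta_N(\mathbf b)\le y+C/\tau$. Put $x_N=\lceil\tau\beta_N(\mathbf b)\rceil/\tau$ for $N\in\mathcal J$, and $x_N=1$ for $N>N_2$. This sequence is admissible for $J(y+C_2/\tau)$, and at most $(\tau+2)^{|\mathcal J|}$ such sequences can occur.

For a fixed $\mathbf b$ and a fixed sequence of this kind, Lemma 3 shows that the event $\{\beta_N(\mathbf b)\le x_N\text{ for all }N\in\mathcal J\}$ has measure at most $e^{-J(y+C_2/\tau)}$. Therefore, by (17),
$$\mu\{X^2\le y\}\le|\mathcal N|(\tau+2)^{|\mathcal J|}e^{-J(y+C_2/\tau)}\le e^{-n\tau I(y)+Cn\ln n}.\qquad∎$$

### 4.3. Proof of Theorem 3

Put $\kappa=n^{1/(d-\ell)}$. Since $H_s\le n\binom{s+\ell-1}{\ell-1}$, we have $H_s\le m_s/2$ for $s\ge C\kappa$.

On the other hand, $H_s=m_s$ whenever $\binom{s+d-\ell}{d-\ell}\le n$. To see this, take the subspaces $\mathbb Ra_i\times\mathbb R^{\ell-1}$ with $a_1,\dots,a_n\in S^{d-\ell}$ in general position. Expand a homogeneous polynomial of degree $s$ that vanishes on them in powers of the last $\ell-1$ variables. Each coefficient is homogeneous of degree at most $s$ and vanishes at all the $a_i$, so it is zero.

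Thus the first block $N'$ containing a degree with $H_s<m_s$ satisfies $2^{N'}\asymp\kappa$, and $E_{n,\ell}\asymp\kappa^{-r}$.

Use (4) to extend $e_s$ to a homogeneous polynomial map $\mathbb R^d\to V_s$. For $\mathbf A=(A_1,\dots,A_n)$ put
$$W_s(\mathbf A)=\operatorname{span}\{e_s(A_i^{\mathsf T}z):z\in\mathbb R^\ell,\ 1\le i\le n\}.$$
Powers of linear forms span all polynomials in $\ell$ variables. Hence the sums $\sum_ig_i(A_ix)$ with fixed $\mathbf A$ have closure $\bigoplus_sW_s(\mathbf A)$. By (4), the orthogonal complement of $W_s(\mathbf A)$ in $V_s$ corresponds to the polynomials vanishing on the row spaces of the $A_i$. Therefore $\max_{\mathbf A}\dim W_s(\mathbf A)=H_s$.

For each $s$ select $H_s$ pairs $(i,z)$ whose vectors $e_s(A_i^{\mathsf T}z)$ are independent for at least one $\mathbf A$. Let $\Omega$ now be the set of $\mathbf A$ for which the selected vectors are independent for every $s$. As in Lemma 1, it has full measure, and the infimum over $\mathbf A$ may be restricted to it. Define $\Pi_N,w_N,p_N,\beta_N,\Gamma_N$ from these spaces. The identities $\mathbb E\beta_N=p_N$ and (8) remain valid, since they use only that the rank is constant.

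Let $N\ge N'$, so that $nN\le CD_N$. Apply Lemma 4 with $L=D_N^4$ to all selected vectors of the block. The coordinates of $\psi^{\otimes L}$ are polynomials of degree at most $L2^{N+1}D_N$ in $n\ell d$ variables, so $\ln R\le CnN$. The net therefore approximates each $\Pi_N(\mathbf A)$ to within $C/D_N$ in the Hilbert–Schmidt norm. Applying (9) to the differences between its projections and one fixed projection, we get
$$\frac{\Gamma_N}{D_N+2}\le C\,\frac{\sqrt{D_NnN}+nN+1}{D_N}\le C\eta,\qquad\text{where }\eta=\kappa^{-\ell/2}\sqrt{\ln n}.$$

Minimizing in each block separately, as in (13), gives the first of the following inequalities, and fixing one $\mathbf A\in\Omega$ gives the second:
$$(1-C\eta)E_{n,\ell}^2\le\mathbb E\operatorname{dist}(f,M_{n,\ell})^2\le E_{n,\ell}^2.$$
By Lemma 2 the variance of the distance is at most $C\kappa^{-2r-d}$, so its mean is $(1+O(\eta))E_{n,\ell}$. The same lemma with $t=\eta$ gives the asserted estimate outside a set of measure $2\exp(-c\kappa^d\eta^2)=2\exp(-cn\ln n)\le e^{-n}$. ∎
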